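# Beating Importance Sampling in Bounded-Arity Graphical Models using Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial speedup of importance sampling for every discrete graphical model whose factors involve a bounded number $h$ of variables. The proposal may be any sum-product network, which includes mean field, mixtures and bounded-treewidth approximations. If $N$ samples estimate the partition function accurately with high probability, our algorithm does so in time $N^{\sigma_h+\eta}$ for any fixed $\eta>0$, up to a factor polynomial in the input size and the inverse accuracy. Here $\sigma_h$ is the optimal exponent, in the size of the search space, of constraint satisfaction with arity $h$. No smaller exponent is possible. Fast matrix multiplication gives $\sigma_2\le\omega/3$, and the recent refutation of the hyperclique hypothesis gives $\sigma_h<1$ for every $h$. The method replaces independent samples by a random projection whose states form a Cartesian product of short lists.

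## 1. Introduction

Importance sampling is the standard way to combine variational and Monte Carlo inference. One fits a tractable distribution $q$ to the model $p$, and corrects the remaining error by reweighting samples from $q$. The correction is expensive: when the log-weights are concentrated, roughly $N=\exp \mathrm{KL}(p\|q)$ samples are necessary and sufficient (Chatterjee & Diaconis, 2018). Quantum algorithms reduce Monte Carlo costs quadratically (Montanaro, 2015), but a classical sampler pays for each sample separately.

Zhu & Ermon (2015) proposed a way around this cost. They describe an exponentially large sample implicitly, as a random projection of the model, and process all of it with one call to an inference algorithm. They proved unbiasedness and variance bounds, and observed gains in experiments. Related hashing schemes have accuracy guarantees given an optimization oracle (Ermon et al., 2013; Hsu et al., 2016). These results leave open whether a projection can deliver the accuracy of $N$ samples in much less than $N$ time, once inference in the projected model is paid for.

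In this paper we show that it can, for all models of bounded arity and all sum-product network proposals. We assume nothing about the graph, the strength of the interactions or the mixing of any Markov chain. We also identify the best possible speedup: *the exponent by which sampling can be beaten equals the exponent by which exhaustive search can be beaten.* Ordinary exponential-time algorithms are of no use when $N$ is far smaller than the state space. Our result lets them run as though the state space had size $N$.

The projection splits the variables into a constant number of blocks, draws a list of assignments for each block, and takes all combinations. The difficulty is to keep every list short while the number of combinations stays near $N$. A fixed partition fails, because the whole discrepancy between $p$ and $q$ may lie in one block, whose list then needs length $N$. We construct polynomially many partitions from $q$ alone, and show that almost every relevant configuration has its discrepancy spread out by one of them. A reweighting step then removes the need to know which one.

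The closest earlier result is that of Censor-Hillel et al. (2025), who build on Dell et al. (2022). They reduce unweighted counting, at solution density $1/N$ under the uniform distribution, to search in product sets of size about $N$. This gives exponents near $\omega/3$ for counting cliques. Their overhead is exponential in the number of variables, which they treat as a constant, and merging variables into fixed blocks meets the obstacle just described. Cardinal et al. (2017) sample the solutions of a 2-CNF formula in time $N^{0.617}$, up to polynomial factors. Averaging over combinations of samples is the idea of tensor Monte Carlo (Aitchison, 2019) and product-form estimators (Kuntz et al., 2022), which rely on conditional independence or factorization to evaluate the average efficiently.

Two other ideas are borrowed. Cutting parse trees comes from depth reduction for arithmetic circuits (Valiant et al., 1983), where the quantity being balanced is degree. Our reweighting adapts the coverage algorithm of Karp et al. (1989), and plants a configuration among the samples as in conditional particle methods (Andrieu et al., 2010).

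## 2. Problem Setup

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ be a product of finite sets. A graphical model assigns weights $w(x)=\prod_\alpha\psi_\alpha(x_\alpha)$, where each factor is a table of nonnegative rationals. It has *arity* $h$ if every factor involves at most $h$ variables. We write $Z=\sum_x w(x)$ and $p=w/Z$.

Let $m\ge2$ be the total bit length of the model and the proposal, with the domains listed explicitly. Then either $Z=0$ or $2^{-m}\le Z\le2^{2m}$.

### 2.1. Sampling

Importance sampling averages $w(x)/q(x)$ over independent draws from $q$. With $N$ draws it can only account for configurations on which $p/q$ is at most about $N$. We therefore define

$$Z_N=\sum_{x:\;w(x)\le NZq(x)}w(x).$$

**Proposition 1.** *Suppose that importance sampling with $M$ draws returns at least $(1-\varepsilon)Z$ with probability at least $1-\varepsilon$. Then $Z_N\ge(1-3\varepsilon)Z$ for every $N\ge M/\varepsilon$.*

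*Proof.* Assume $Z>0$. The set where $p>Nq$ has $q$-probability at most $1/N$, so with probability at least $1-\varepsilon$ no draw lands in it. Give such draws weight zero. The modified estimator has mean $Z_N$, and it is at least $(1-\varepsilon)Z$ with probability at least $1-2\varepsilon$. □

Our goal is to compute $\widehat Z$ with

$$Z_N-\varepsilon Z\;\le\;\widehat Z\;\le\;Z. \tag{1}$$

Such an estimate is a valid lower bound for any budget $N$. By Proposition 1, it has relative error at most $4\varepsilon$ whenever $\varepsilon N$ importance samples succeed in the sense stated there.

### 2.2. Variational Approximations

We represent $q$ by a sum-product network (Darwiche, 2003; Poon & Domingos, 2011). Product distributions, hidden Markov models, distributions of bounded treewidth and explicit mixtures of these all have networks of polynomial size.

**Definition 1.** A *sum-product network* is a rooted directed acyclic graph. Each node $v$ has a nonempty scope $\mathrm{sc}(v)\subseteq[n]$, and the root has scope $[n]$. There are three kinds of nodes.

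- A *leaf* assigns a value to one variable, which is its scope.
- A *product node* has two children whose scopes partition its own.
- A *sum node* has children with the same scope as itself, and positive rational probabilities on those children.

To sample, we traverse the network depth first from the root. We visit both children of a product node, in a fixed order, and one randomly chosen child of a sum node. No node is visited twice, because the graph is acyclic and different branches have disjoint scopes. The visited nodes form a *parse tree* $t$, whose leaves give a configuration $x(t)$.

If $\theta_v(t)$ is the probability of the choice made at the sum node $v$, then $q(t)=\prod_v\theta_v(t)$. The proposal $q(x)$ is the law of $x(t)$. Many parse trees may give the same configuration.

We will also sample parts of a parse tree. Let $c$ be a node, and let $H$ be a set of other nodes whose scopes are disjoint subsets of $\mathrm{sc}(c)$. Start the sampler at $c$, and stop each branch when it meets $H$. An outcome that reaches every node of $H$ is a *piece* of type $(c,H)$. It assigns exactly the variables of the block

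$$B=\mathrm{sc}(c)\setminus\bigcup_{u\in H}\mathrm{sc}(u).$$

If a piece of this type exists, we call $(c,H)$ a *fragment*. We let $q_{c,H}$ be the law of the assignment, conditioned on the outcome being a piece. Conditioning divides by a probability, so

$$\sum_{\text{pieces }t'\text{ that assign }z}q(t')\;\le\;q_{c,H}(z). \tag{2}$$

**Proposition 2.** *In polynomial time one can recognize a fragment, and evaluate and sample its law.*

*Proof.* Let $z$ be a partial assignment to $B$. Give the nodes of $H$ value 1. Give any other leaf value 1 if its variable is in $B$ and it is consistent with $z$, and value 0 otherwise. Evaluate the remaining nodes from the bottom up, using products and weighted sums.

An outcome that misses some $u\in H$ must assign the variables of $\mathrm{sc}(u)$ at leaves of value 0. Hence the value at $c$ is the total probability of the pieces consistent with $z$. This gives the normalizing constant and all marginals, so we can sample one variable at a time. All values have polynomial bit length, since each term uses an edge probability at most once. □

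### 2.3. Exhaustive Search

A *constraint problem* is a model whose factors take values in $\{0,1\}$. The task is to decide whether $Z>0$.

**Definition 2.** The *search exponent* $\sigma_h$ is the infimum of all $s\ge0$ such that constraint problems of arity $h$, over arbitrary finite domains, can be decided with bounded error in time $|\mathcal X|^s$ times a polynomial in the input size.

Enumeration gives $\sigma_h\le1$, and better bounds are collected in Section 4. We use the following reduction from counting to search.

**Proposition 3** (Dell et al., 2022). *Fix $k\ge2$, and let $E\subseteq D_1\times\dots\times D_k$ with all $|D_i|\le L$. Suppose an oracle reports whether a given product of subsets meets $E$. Then $|E|$ can be approximated within a factor $1\pm\gamma$, with probability at least $2/3$, using $\gamma^{-2}\,\mathrm{polylog}(2L)$ queries and $L\gamma^{-2}\,\mathrm{polylog}(2L)$ additional time.*

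## 3. Combining Random Projections with Search Algorithms

This section proves our main result.

**Theorem 1.** *Fix $h\ge2$ and $\eta>0$. There is a randomized algorithm that takes a model of arity $h$, a sum-product network $q$, an integer $N\ge1$ and $\varepsilon\in(0,1)$, runs in time*

$$N^{\sigma_h+\eta}\,\mathrm{poly}(m,1/\varepsilon),$$

*and satisfies (1) with probability at least $1-\varepsilon$. The polynomial depends on $h$ and $\eta$. No algorithm achieves this guarantee with an exponent of $N$ smaller than $\sigma_h$, even for uniform $q$.*

### 3.1. Choosing the Blocks

Fix a positive integer $J$, which will depend only on $h$ and $\eta$. Set

$$K=3J,\qquad \Lambda=\frac{2^{K+1}(mK)^K}{\varepsilon},\qquad A=(2N\Lambda)^{1/J},\qquad V=2^{K+1}N\Lambda .$$

In the rest of this section, "polynomial" means polynomial in $m$, $\log N$ and $1/\varepsilon$ for fixed $J$.

A *skeleton* $\Gamma$ is a rooted tree on at most $K$ nodes of the network, with the same root as the network. We require $(c,H_c)$ to be a fragment for each $c\in\Gamma$, where $H_c$ is the set of children of $c$ in $\Gamma$. Write $B_c$ and $q_c$ for the block and the law of that fragment. The blocks partition $[n]$, and some may be empty. There are at most $(mK)^K$ skeletons.

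Any set of at most $K$ nodes of a parse tree $t$ that includes the root forms a skeleton under the ancestor relation of $t$. We then say that $t$ *has* this skeleton. The skeleton cuts $t$ into pieces $t_c$ of type $(c,H_c)$.

A *plan* is a skeleton together with a list length $L_c\in\{1,2,4,\dots\}$ for each nonempty block, subject to

$$L_c\le2A,\qquad \prod_cL_c\le V.$$

The number $R$ of plans is polynomial, and Proposition 2 lets us list them in polynomial time. They do not depend on the factors of the model.

For a set $S$ of blocks, let $x_S$ be the restriction of $x$ to their union, and let $p(x_S)$ be its marginal probability. We write $x_c$ for the restriction to $B_c$.

**Definition 3.** A plan is *balanced for $x$* if every set $S$ of its nonempty blocks satisfies

$$p(x_S)\le\Lambda\prod_{c\in S}L_c\,q_c(x_c). \tag{3}$$

**Proposition 4.** *Let $p$ be any distribution on $\mathcal X$. Outside a set of $p$-probability at most $\varepsilon$, every $x$ with $0<p(x)\le Nq(x)$ has a balanced plan.*

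*Proof.* We distribute the likelihood ratio over the nodes of a parse tree, and then cut the tree so that each piece with a nonempty block receives a small share.

**Step 1: ratios at the nodes.** Let $\beta$ be the $p$-probability of the set where $q=0$. Define a probability distribution on parse trees by

$$\tilde p(t)=q(t)\left(\frac{p(x(t))}{q(x(t))}+\beta\right).$$

We consider only trees with $\tilde p(t)>0$. For a sum node $v$ of $t$, let $\pi_v(t)$ be the $\tilde p$-probability of the choice made at $v$, conditioned on all earlier choices in the traversal. Put $\ell_v=\pi_v(t)/\theta_v(t)$, and put $\ell_v=1$ at the other nodes. The chain rule gives

$$\prod_{v\in t}\ell_v=\frac{\tilde p(t)}{q(t)}. \tag{4}$$

Suppose that $t$ has skeleton $\Gamma$. Assign each node of $t$ to its nearest ancestor in $\Gamma$, where a node counts as its own ancestor. Let $g_c$ be the product of $\ell_v$ over the nodes assigned to $c$. For $S\subseteq\Gamma$, write $g_S=\prod_{c\in S}g_c$ and $q_S=\prod_{c\in S}q_c$.

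**Step 2: comparison with marginals.** Fix $\Gamma$ and $S\subseteq\Gamma$. We claim that every function $\varphi\ge0$ with mean at most 1 under $q_S$ satisfies

$$\sum_{t\text{ that have }\Gamma}\tilde p(t)\,\frac{\varphi(x(t)_S)}{g_S(t)}\le1. \tag{5}$$

Let $I$ be the set of sum nodes assigned to members of $S$. The term for $t$ equals

$$\varphi(x(t)_S)\;\prod_{c\in S}q(t_c)\;\prod_{\text{sum nodes }v\in t\setminus I}\pi_v(t).$$

Fix the pieces $(t_c)_{c\in S}$. They determine $I$, the choices made at $I$, and $x(t)_S$. Consider the traversal that makes these prescribed choices at nodes of $I$, and follows the conditional laws of $\tilde p$ at all other sum nodes. After a history of $\tilde p$-probability zero, it may choose arbitrarily.

The last product above is the probability that this traversal produces $t$. Its sum over all trees with the fixed pieces is therefore at most 1. Summing over the pieces and applying (2) bounds the left side of (5) by $\mathbb E_{q_S}\varphi\le1$. This proves the claim.

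Apply (5) with $\varphi=1$, and with $\varphi(z)=p(z)/q_S(z)$ on the support of $q_S$. Now use Markov's inequality and a union bound over the at most $2^K(mK)^K$ pairs $(\Gamma,S)$. With $\tilde p$-probability at least $1-\varepsilon$, the tree $t$ and its configuration $x$ satisfy

$$g_S\ge1/\Lambda\qquad\text{and}\qquad p(x_S)\le\Lambda\,g_S\,q_S(x_S) \tag{6}$$

for every skeleton that $t$ has and every $S$. Call such a tree *typical*.

If $q(x)>0$, the parse trees of $x$ have total $\tilde p$-probability at least $p(x)$. Hence the configurations with $q(x)>0$ and no typical parse tree have total $p$-probability at most $\varepsilon$.

**Step 3: cutting the tree.** Let $t$ be a typical parse tree of a configuration $x$ with $p(x)\le Nq(x)$. The product in (4) is at most $2N$. Process the nodes of $t$ with children before parents. At $v$, compute

$$a(v)=\ell_v\prod_{\text{unmarked children }u\text{ of }v}a(u),$$

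and mark $v$ if $a(v)>A$. Leaves are never marked.

Fewer than $J$ nodes are marked. Otherwise, form a skeleton from the root and the first $J$ marked nodes. Each of these $J$ nodes has $g_v=a(v)>A$, because all its marked descendants were marked before it. If the root is not among them, it contributes at least $1/\Lambda$ by (6). The product in (4) would then exceed $A^J/\Lambda=2N$, a contradiction.

Now let $\Gamma$ consist of the root, the marked nodes and their children in $t$. It has at most $K$ nodes. A marked node has an empty block, since all its children in $t$ belong to $\Gamma$. For an unmarked $c\in\Gamma$, the nodes assigned to $c$ are exactly those reached from $c$ by descending through unmarked nodes. Thus $g_c=a(c)\le A$.

For each nonempty block, let $L_c$ be the least power of two that is at least $\max(1,g_c)$. Then $L_c\le2A$. Let $P$ be the set of $c$ with a nonempty block and $g_c>1$. By (4) and the first part of (6),

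$$\prod_cL_c\le2^Kg_P\le\frac{2^K\cdot2N}{g_{\Gamma\setminus P}}\le V.$$

We have therefore constructed a plan. It is balanced for $x$ by the second part of (6). □

### 3.2. The Projected Model

A *random projection* $\Pi$ is drawn as follows. Choose a plan uniformly at random. For each nonempty block $c$, draw a list of $L_c$ independent samples from $q_c$.

A tuple $y$ of positions, one in each list, specifies a configuration $x(y)$. Define

$$W_\Pi(y)=\frac{w(x(y))}{\prod_cL_c\,q_c(x(y)_c)},\qquad Y_\Pi=\sum_yW_\Pi(y).$$

Every factor of $w$ touches at most $h$ blocks, and the denominator is a product of unary terms. So $W_\Pi$ is again a model of arity $h$. It has at most $K$ variables, domains of size at most $2A$, and at most $V$ states.

We also define a projection *planted at $x$*. Choose a plan uniformly, and declare failure if some $q_c(x_c)$ is zero. Otherwise draw the lists as before, and overwrite one uniformly random position of each list with $x_c$. Let $\mathbb E_x$ denote expectation under this procedure, where a failure contributes zero.

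**Proposition 5.** *Let $w\ge0$ be any function with sum $Z>0$. For every $x$ and every function $f$ of the projection,*

$$\mathbb E\Big[f(\Pi)\sum_{y:\,x(y)=x}W_\Pi(y)\Big]=w(x)\,\mathbb E_x[f(\Pi)]. \tag{7}$$

*If $w(x)>0$ and $x$ has a balanced plan, then for every $\tau\ge Z$,*

$$\kappa_\tau(x):=\mathbb E_x\Big[\frac{\tau}{Y_\Pi+\tau}\Big]\;\ge\;\kappa_0:=\frac1{R(1+2^K\Lambda)}. \tag{8}$$

*Proof.* Fix a plan. If some $q_c(x_c)$ is zero, the plan contributes zero to both sides of (7). Otherwise, for each $y$, the event $x(y)=x$ has probability $\prod_cq_c(x_c)$. Conditioned on this event, the lists are distributed as if $x$ had been planted at the positions $y$. Multiplying by $W_\Pi(y)$ and summing over $y$ gives (7).

For (8), condition on a plan that is balanced for $x$. By (3), all $q_c(x_c)$ are positive. Group the tuples $y$ according to the set $S$ of blocks in which they select the planted position. At most $\prod_{c\notin S}L_c$ tuples belong to a given $S$. Their entries outside $S$ are independent draws from the laws $q_c$, so each has expected weight at most

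$$\frac{Z\,p(x_S)}{\prod_cL_c\,\prod_{c\in S}q_c(x_c)}.$$

By (3), the group contributes at most $\Lambda Z$ in expectation. The conditional mean of $Y_\Pi$ is thus at most $2^K\Lambda Z$. Jensen's inequality gives (8), since the plan is chosen with probability $1/R$. □

### 3.3. Computing the Partition Function

A plain average of $Y_\Pi$ can have very large variance, because a plan that is balanced for one configuration may be unbalanced for another. Algorithm 1 therefore caps the contribution of each projection. This discounts a configuration $x$ by the factor $\kappa_\tau(x)$, and a waiting time with mean close to $1/\kappa_\tau(x)$ compensates for it. Set $T=\lceil1/(\varepsilon\kappa_0)\rceil$, which is polynomial.

**Algorithm 1** Trial$(\tau)$

```
Draw a random projection Π
With probability τ/(Y_Π + τ), return U = 0 and no configuration
Draw y with probability W_Π(y)/Y_Π, and let X = x(y)
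for j = 1, ..., T do
    Draw a fresh projection Π' planted at X
    if planting did not fail then
        With probability τ/(Y_Π' + τ), return (U = τj, X)
end for
Return (U = τT, X)
```

**Proposition 6.** *For every $\tau>0$ and every $x$,*

$$\mathbb E\big[U\,\mathbf 1\{X=x\}\big]=w(x)\big(1-(1-\kappa_\tau(x))^T\big).$$

*Consequently $\mathbb EU\le Z$. If $\tau\ge Z$, then also $\mathbb EU\ge Z_N-2\varepsilon Z$.*

*Proof.* If $Z=0$ then $U=0$, so assume $Z>0$. By (7) with $f=1/(Y_\Pi+\tau)$, the loop is entered with $X=x$ with probability $w(x)\kappa_\tau(x)/\tau$. Each round then stops with probability $\kappa_\tau(x)$. The conditional mean of $U$ is therefore $\tau\sum_{j=0}^{T-1}(1-\kappa_\tau(x))^j$, which gives the identity.

If $\tau\ge Z$, $w(x)>0$ and $x$ has a balanced plan, then (8) gives $(1-\kappa_\tau(x))^T\le e^{-1/\varepsilon}\le\varepsilon$. By Proposition 4, these configurations have total weight at least $Z_N-\varepsilon Z$. □

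It remains to carry out inference in a projection. It is essential that the exponent $d$ below does not grow with $J$.

**Proposition 7.** *Let $s>\sigma_h$. There is a constant $d$, depending only on $h$ and $s$, with the following property. For any projection and any $\gamma\in(0,1/2)$, in time*

$$V^sA^d\,\mathrm{poly}(m,\log N,1/\varepsilon,1/\gamma)$$

*one can estimate $Y_\Pi$ within a factor $1\pm\gamma$ with probability at least $1-\gamma$. If $Y_\Pi>0$, one can also sample within total variation distance $\gamma$ of $W_\Pi/Y_\Pi$ in this time.*

*Proof.* A projection with one variable can be enumerated. Otherwise, multiply together the factors that involve the same set of projected variables. This leaves at most $2^K$ tables, each with at most $(2A)^h$ entries of polynomial bit length.

Round every nonzero entry down to a power of $1+\gamma/2^{K+3}$. This changes each weight by a factor of at most $e^{\gamma/8}$. Each table now has a number of distinct values that is polynomial, also in $1/\gamma$. Since $K$ is fixed, there are polynomially many ways to select one nonzero value from every table.

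For a given selection, the tuples that attain the selected values all have the same rounded weight. They are the solutions of a constraint problem of arity $h$, and we count them using Proposition 3. Each oracle query is a constraint problem with at most $V$ states and size $O_K(A^h)$. By Definition 2, it can be answered in time $O_K(V^sA^{d_0})$, where $d_0$ depends only on $h$ and $s$. Repetition reduces all failure probabilities at logarithmic cost. Adding the weighted counts estimates $Y_\Pi$.

To sample, fix the variables one at a time. Choose each value in proportion to an estimate of the corresponding restricted partition function. This takes at most $2AK$ estimates, each with relative error a small constant times $\gamma/K$. □

*Proof of Theorem 1.* First suppose that Algorithm 1 is executed exactly. For each $\tau\in\{2^{-2m},2^{-2m+1},\dots,2^{2m}\}$, let $\overline U_\tau$ be the average of

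$$M=\lceil T^2\varepsilon^{-2}\ln(10m/\varepsilon)\rceil$$

independent trials. Return

$$\widehat Z=\max\Big\{0,\ \max_\tau\big(\overline U_\tau-\varepsilon\tau\big)\Big\}.$$

A trial takes values in $[0,\tau T]$. By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ every $\overline U_\tau$ is within $\varepsilon\tau$ of its mean. Proposition 6 then gives $\widehat Z\le Z$. If $Z>0$, one value of $\tau$ lies in $[Z,2Z)$, and it gives $\widehat Z\ge Z_N-6\varepsilon Z$.

The whole computation uses at most $Q=(4m+1)M(T+1)$ projections, which is polynomial. Each is needed only for one coin toss and at most one sample. Implement these using Proposition 7 with $\gamma=\varepsilon/(4Q)$. A relative error $\gamma$ in $Y_\Pi$ changes the bias of the coin by at most $\gamma$. We allow a further error $\gamma$ per projection for drawing from rational distributions with fair bits. The implemented and exact runs can then be coupled to agree with probability at least $1-4Q\gamma=1-\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/6$ proves (1).

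The running time is $N^{s+d/J}\,\mathrm{poly}(m,\log N,1/\varepsilon)$. Choose $s=\sigma_h+\eta/3$ and then $J\ge3d/\eta$. The powers of $\log N$ are absorbed by $N^{\eta/3}$.

For the converse, take a constraint problem, the uniform proposal, $N=|\mathcal X|$ and $\varepsilon=1/4$. Then $Z_N=Z$, and an estimate satisfying (1) is positive exactly when the problem has a solution. Any achievable exponent is therefore at least $\sigma_h$. □

### 3.4. Computing Marginal Probabilities and High-Weight Configurations

The same trials produce samples from the model.

**Proposition 8.** *In the setting of Theorem 1, suppose that $Z>0$ and $Z_N\ge(1-\varepsilon)Z$. Within the same time bound, one can sample within total variation distance $O(\varepsilon)$ of $p$. One can also estimate all single-variable marginals to additive error $O(\varepsilon)$, with probability at least $1-\varepsilon$.*

*Proof.* We may assume $\varepsilon\le1/6$. With probability at least $1-\varepsilon$, Theorem 1 gives $\tau=2\widehat Z\in[Z,2Z]$. Run Trial$(\tau)$ and accept $X$ with probability $U/(\tau T)$.

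By Proposition 6, the acceptance probability is at least $1/(4T)$. The law of an accepted configuration is pointwise at most $p/(1-3\varepsilon)$, so it is within distance $3\varepsilon$ of $p$. Making at most $O(T\log(1/\varepsilon))$ attempts, implemented as in Theorem 1, adds error $O(\varepsilon)$. The marginals are estimated by averaging $O(\varepsilon^{-2}\log(m/\varepsilon))$ independent samples. □

Projections also speed up the search for the best of $N$ samples.

**Proposition 9.** *In the setting of Theorem 1, suppose that $q\{x:w(x)\ge\lambda\}\ge1/N$ for some $\lambda>0$. Within the same time bound, and without knowing $\lambda$, one can find $x$ with $w(x)\ge(1-\varepsilon)\lambda$ with probability at least $1-\varepsilon$.*

*Proof.* We may assume $\varepsilon\le1/2$. Let $p'$ be $q$ conditioned on $w\ge\lambda$, so that $p'\le Nq$. Apply Propositions 4 and 5 with $p'$ in place of both $p$ and $w$, and with $\tau=1$. Let $Y'_\Pi$ be the resulting projected sum. By (7) and (8),

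$$\mathbb P[Y'_\Pi>0]\;\ge\;\mathbb E\Big[\frac{Y'_\Pi}{Y'_\Pi+1}\Big]\;\ge\;\frac{\kappa_0}2 .$$

So with probability at least $1-\varepsilon/2$, one of polynomially many projections contains a configuration of weight at least $\lambda$.

In each projection, round the tables of $w(x(y))$ as in Proposition 7, with $\gamma=\varepsilon/2$. Use the search algorithm to find the satisfiable selection of largest weight, and recover a solution by fixing the variables one at a time. Return the best configuration found. □

## 4. Resulting Running Times

We now combine Theorem 1 with known search algorithms. The link is the standard grouping reduction (Williams, 2005; Lincoln et al., 2018). A $k$-clique in an $h$-uniform hypergraph is a set of $k$ vertices all of whose $h$-element subsets are edges.

**Proposition 10.** *Let $k>h\ge2$ and $0<\delta\le1$. If $k$-cliques in $h$-uniform hypergraphs with $L$ vertices can be detected in time $O(L^{k-\delta})$, then $\sigma_h\le1-\delta/k$.*

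*Proof.* Let $D$ be the largest domain size. Greedily divide the variables into $k$ groups, each with at most $D|\mathcal X|^{1/k}$ assignments. Take these assignments as vertices. Join $h$ vertices from different groups if they satisfy every constraint contained in the union of those groups. The $k$-cliques are exactly the solutions. Building the hypergraph takes time $|\mathcal X|^{h/k}$ times a polynomial, and $h\le k-\delta$. □

### 4.1. Ising and other pairwise models

Triangles can be detected in time $L^{\omega+o(1)}$, where $\omega$ is the matrix multiplication exponent. Hence $\sigma_2\le\omega/3$, and the bound $\omega\le9/4$ (OpenAI, 2026) gives $\sigma_2\le3/4$.

**Corollary 1.** *For every fixed $\eta>0$, every pairwise model and every sum-product network proposal, the conclusions of Theorem 1 and Propositions 8 and 9 hold, under their stated hypotheses, in time $N^{3/4+\eta}\,\mathrm{poly}(m,1/\varepsilon)$.*

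This covers Ising and Potts models on arbitrary graphs, with couplings of either sign and with hard constraints.

### 4.2. Higher-order models

The hyperclique hypothesis was recently refuted (Fischer, 2026; Alman et al., 2026; Chan et al., 2026, for $h=3$). We use only the following decision statement. For every $h\ge3$, there are $k>h$ and $\delta>0$ such that $k$-cliques in $h$-uniform hypergraphs with $L$ vertices can be detected in time $O(L^{k-\delta})$. By Proposition 10, $\sigma_h<1$.

**Corollary 2.** *For every $h\ge2$ there is $\delta_h>0$ with the following property. For every model of arity $h$ and every sum-product network proposal, the conclusions of Theorem 1 and Propositions 8 and 9 hold, under their stated hypotheses, in time $N^{1-\delta_h}\,\mathrm{poly}(m,1/\varepsilon)$.*

We have not tried to optimize these exponents. Any better bound on $\sigma_h$ carries over to inference without loss.

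### 4.3. The two restrictions

Removing either restriction in Corollary 2 would have strong consequences for satisfiability.

Suppose first that the proposal could be an arbitrary Bayesian network. Given a Boolean circuit with $k$ inputs and fan-in two, let $q$ draw the inputs uniformly and evaluate the gates. Let $w$ be the arity-three model which checks every gate and requires output 1. Then $Z_N=Z$ for $N=2^k$. A speedup would therefore decide satisfiability of general circuits in time $2^{(1-\delta)k}$ times a polynomial in their size.

Suppose instead that the factors could be clauses of unbounded length, with the same $\delta$ for all lengths. The uniform proposal would then give time $2^{(1-\delta)n}\,\mathrm{poly}(m)$ for general CNF satisfiability. We know of no algorithm with either running time.

## 5. Conclusion

We showed that, for models of bounded arity and sum-product network proposals, random projections match the accuracy of $N$ importance samples in time $N^{1-\delta}$, up to factors polynomial in the input size and the inverse accuracy. The optimal exponent is exactly that of constraint satisfaction with the same arity. Thus real-valued weights, counting and structured proposals add nothing to the exponent.

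The result is asymptotic. The polynomial overhead and the underlying search algorithms are far from practical, and we report no experiments. Reducing that overhead remains open.
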